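# Minimax Rate of Convergence of Nearest Neighbor Classification under Gradient and Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary classification in $\mathbb R^d$, $d\ge2$, is studied when the gradient of the regression function is at most a constant times $f^{1/d}$, where $f$ is the density of the feature vector $X$. This is the infinitesimal form of the modified and local Lipschitz conditions under which Döring, Györfi and Walk (2018) obtained the rate $n^{-(1+\alpha)/(d+2)}$. We show that under the infinitesimal form no rule achieves that rate. Under the weak margin condition with $0<\alpha<d$, and with a sufficiently large bound on a moment of $\|X\|$ and $f(X)$, the minimax rate is $((\log n)^{d-1}/n)^{(1+\alpha)/(d+2)}$, and the $k$-nearest-neighbor rule attains it. The lower bound holds almost surely, for one known continuous density with compact support. If only logarithmic moments are bounded, then the loss is polynomial, and we find its exact exponent. The $k$-nearest-neighbor regression estimate keeps the $L_2$ rate $n^{-2/(d+2)}$ over such a class if and only if the order of the logarithmic moments is at least $2-2/d$.

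**Keywords:** lower bound, rate of convergence, classification, margin condition, $k$-nearest-neighbor rule

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{-1,1\}$, where the distribution $\mu$ of $X$ has a density $f$ with respect to the Lebesgue measure $\lambda$. Write
$$D(x)=\mathbb E\{Y\mid X=x\}.$$
A decision function $g$ has error probability $L(g)=\mathbb P\{g(X)\ne Y\}$. The smallest value $L^*$ belongs to $\operatorname{sign}D$, where $\operatorname{sign}0=-1$, and
$$L(g)-L^*=\int \mathbb I_{\{g\ne \operatorname{sign}D\}}|D|\,d\mu \tag{1}$$
(Theorem 2.2 in Devroye, Györfi and Lugosi 1996).

A rule $g_n$ is built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Let $X_{(n,i)}(x)$ be the $i$-th closest sample point to $x$ in the Euclidean norm, and let $Y_{(n,i)}(x)$ be its label. The $k$-nearest-neighbor ($k$-NN) estimate and rule are
$$D_{n,k}(x)=\frac1k\sum_{i=1}^kY_{(n,i)}(x),\qquad g_{n,k}=\operatorname{sign}D_{n,k}.$$

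Fast rates for (1) rest on an assumption that goes back to Mammen and Tsybakov (1999):

- The *weak margin condition* with parameters $\alpha,c^*>0$ requires
$$\mathbb P\{0<|D(X)|\le t\}\le c^*t^\alpha,\qquad t>0.$$

Audibert and Tsybakov (2007) determined the minimax rates for Lipschitz continuous $D$, bounded $X$ and bounded $f$. If $f$ is also bounded away from zero on a regular support and $\alpha\le d$, the rate is
$$n^{-\frac{1+\alpha}{d+2}}. \tag{2}$$
Without a lower bound on $f$ it is only $n^{-(1+\alpha)/(d+2+\alpha)}$. Gadat, Klein and Marteau (2016), Cannings, Berrett and Samworth (2020) and Zhao and Lai (2021) treat unbounded $X$ under tail conditions combined with local regularity of $f$. For partitioning rules, Csáji et al. (2023) use a joint condition on the margin and the density.

Another approach lets $D$ vary only as fast as the local probability mass permits. Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. Döring, Györfi and Walk (2018) proved that, for $\alpha\le1$, the $k$-NN rule has the rate (2) under either of the following assumptions.

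- The *modified Lipschitz condition*: for all $x,z\in\mathbb R^d$,
$$|D(x)-D(z)|\le C^*\mu(S_{x,\|x-z\|})^{1/d}.$$
- The *local Lipschitz condition*: for all $x,z\in\mathbb R^d$ with $f(x)>0$,
$$|D(x)-D(z)|\le \overline C f(x)^{1/d}\|x-z\|.$$
This one is combined with a weak density condition, which bounds $\mu(S_{x,r})$ from below by a multiple of $f(x)r^d$ whenever $f(x)r^d$ is small.

The first assumption originates with Chaudhuri and Dasgupta (2014). Versions for metric spaces are used by Györfi and Weiss (2021) and Györfi et al. (2026).

Both assumptions compare all pairs of points, however distant. As $z\to x$ they reduce to the same inequality,
$$\|\nabla D(x)\|\le Cf(x)^{1/d}, \tag{3}$$
which can be checked by differentiation. It says that $D$ is Lipschitz continuous for the length element $f^{1/d}ds$. For regular $f$ this metric is the limit of the path distance in the unweighted $k$-NN graph (Alamgir and von Luxburg 2012). For $d=1$, integrating (3) gives back the modified Lipschitz condition. One may therefore hope that (3) yields the rate (2) in every dimension.

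We show that this is false for every $d\ge2$, whatever rule is used, and we determine the loss. For $0<\alpha<d$, and under a moment condition on $\|X\|$ and $f(X)$, the minimax rate is
$$r_n=\left(\frac{(\log n)^{d-1}}{n}\right)^{\frac{1+\alpha}{d+2}}. \tag{4}$$
The upper bound needs no lower bound on $f$ or on the mass of balls, and no smoothness of $f$. Even for bounded $X$ and $f$, it improves by a power of $n$ on the rate $n^{-(1+\alpha)/(d+2+\alpha)}$ that follows from Lipschitz continuity. We also find the minimax exponents under logarithmic moment conditions, for both classification and regression.

Several of the tools are classical. The lower bounds use a hypercube of distributions, as in Audibert and Tsybakov (2007). They combine infinitely many scales, as in the individual lower bounds of Antos, Györfi and Kohler (2000). The bumps are smoothed versions of the logarithmic functions of Moser (1971). The upper bounds split a Riesz potential in the manner of Hedberg (1972). For $A_\infty$ weights $f$, the metric $f^{1/d}ds$ was compared with the mass of balls by David and Semmes (1990); we assume no such regularity.

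## 2. Rate of Convergence of the Error Probability under the Gradient Condition

From now on $d\ge2$. We fix a set $\Omega$, which is either $\mathbb R^d$ or a bounded open convex set, and assume $\mu(\Omega)=1$. Put
$$V(x)=\max\{e,\|x\|,f(x)\}.$$

- The *gradient condition* requires that a version $D:\Omega\to[-1,1]$ of the regression function be weakly differentiable and satisfy (3) for $\lambda$-almost all $x\in\Omega$.
- The *moment condition* of order $s>0$ requires $\mathbb E\{V(X)^s\}\le K$.

The constants $C,c^*>0$ are arbitrary. The letters $c,c',c_1,\dots$ denote positive constants depending only on $d$, $\Omega$ and the parameters of the conditions in force. The value of $c$ may change from line to line, and $a\asymp b$ means that $a/b$ lies between two such constants.

The main result is the following lower bound. The density is fixed before the rules are chosen, so the rules may depend on it.

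**Theorem 1** *Let $0<\alpha<d$. There are a continuous density $f$ with compact support in $\Omega$ and a constant $c>0$ with the following property. For every sequence of rules $g_n$ there is a continuously differentiable $D$, satisfying the gradient condition and the weak margin condition, such that almost surely*
$$L(g_n)-L^*\ge c\,r_n\qquad\text{for all sufficiently large } n.$$

The $k$-NN rule matches this bound, including the power of the logarithm.

**Theorem 2** *Assume the gradient condition, the weak margin condition and the moment condition. Then for $n\ge3$ and $1\le k\le n$,*
$$\mathbb E\{L(g_{n,k})\}-L^*\le c\,k^{-\frac{1+\alpha}2}+c\left(\frac{k(\log n)^{d-1}}n\right)^{\frac{1+\alpha}d},$$
*and $k=\lceil (n/(\log n)^{d-1})^{2/(d+2)}\rceil$ gives the order (4).*

By Fatou's lemma, Theorem 1 also bounds the expected error from below. Hence, for $0<\alpha<d$ and sufficiently large $K$, (4) is the minimax rate for the class in Theorem 2.

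Theorem 2 rests on two lemmas. With $\log^+t=\log\max\{1,t\}$, define
$$\overline M(x)=\sup_{r>0}\frac{\mu(S_{x,r})}{r^d},\qquad \underline M(x)=\inf_{r>0:\ \mu(S_{x,r})<1/2}\frac{\mu(S_{x,r})}{r^d},$$
$$H(x)=1+\log^+\overline M(x)+\log^+\frac1{\underline M(x)},\qquad G(x)=H(x)^{1-1/d}.$$
Lemma 3 is a modified Lipschitz condition with a variable factor, and Lemma 4 controls that factor.

**Lemma 3** *Under the gradient condition, for all $x,z$ outside a set of $\mu$-measure zero,*
$$|D(x)-D(z)|\le c_1\,(G(x)+G(z))\,\mu(S_{x,\|x-z\|})^{1/d}.$$

**Lemma 4** *There is a constant $c$, depending only on $d$, such that for every density $f$ and every $t\ge0$,*
$$\mathbb P\{H(X)>1+(d+3)t\}\le3\,\mathbb P\{\log V(X)>t\}+ce^{-t}.$$

The lemmas explain the logarithm. Under the moment condition $H(X)$ has an exponential tail. The margin condition confines the relevant errors to a set whose probability is a negative power of $n$, and on such a set $H$ can be of order $\log n$.

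The next proposition relates the gradient condition to the earlier conditions. It also shows that the range $\alpha<d$ covers all cases in which the Bayes decision is not constant. Part (a) is a known argument for the Radó–Reichelderfer condition; see Malý (1999).

**Proposition 5**

*(a) The modified Lipschitz condition implies the gradient condition with some constant $C$. So does the local Lipschitz condition if $f>0$ almost everywhere on $\Omega$.*

*(b) If $f>0$ almost everywhere on $\mathbb R^d$, then only constant functions satisfy the local Lipschitz condition.*

*(c) Under the gradient condition and the weak margin condition with $\alpha\ge d$, the Bayes decision is almost everywhere constant on $\Omega$.*

For example, let the class distributions be $N(0,I)$ and $N(0,aI)$ with $a>1+1/d$. Differentiation shows that the gradient condition holds, whereas the local Lipschitz condition fails by (b). For Gaussian classes with a common covariance and different means, the gradient condition fails far out along the decision boundary. By (a), the modified Lipschitz condition then fails too.

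We now weaken the moment condition.

- The *logarithmic moment condition* of order $p>0$ requires $\mathbb E\{(\log V(X))^p\}\le K$.

For $p=1$ this bounds $\mathbb E\{\log^+\|X\|\}$ and the entropy integral $\int f\log^+f\,d\lambda$. Let $\mathcal F_p$ be the class of distributions of $(X,Y)$ satisfying this condition and the gradient condition. Let $\mathcal F_{p,\alpha}$ be the subclass in which the weak margin condition also holds. Put
$$\theta=\frac{d-1}p .$$

To cover small $p$ we use a *trimmed nearest neighbor estimate* $\widetilde D_n$, based on $2n$ observations. As in Gadat, Klein and Marteau (2016) and Zhao and Lai (2021), the number of neighbors depends on $x$. In addition, some neighbors are discarded. The second half of the sample serves only to define
$$\rho(x)=\min_{n<i\le2n}\|x-X_i\|,\qquad \widehat H(x)=1+\log^+\|x\|+\log^+\frac1{\rho(x)}.$$
For $k\in\{1,2,4,\dots\}$ with $k\le n$, put $t_k=(n/k^{(d+2)/2})^{1/(d-1)}$. Call $k$ *admissible at $x$* if $\widehat H\le t_k$ holds at $x$ and at no fewer than $k/2$ of the points $X_{(n,1)}(x),\dots,X_{(n,k)}(x)$.

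Let $\hat k(x)$ be the largest admissible $k$. Then $\widetilde D_n(x)$ is the average label of those of the $\hat k(x)$ nearest neighbors at which $\widehat H\le t_{\hat k(x)}$. If no $k$ is admissible, set $\hat k(x)=1$ and $\widetilde D_n(x)=0$. The estimate uses none of the parameters $p,\alpha,C,c^*,K$.

**Theorem 6** *Let $0<\alpha<d$, $p>0$ and*
$$\beta=\min\left\{\frac{1+\alpha}{d+2+\alpha\theta},\ \frac1\theta\right\}.$$

*(a) If $K$ is sufficiently large, then for all large $n$,*
$$\inf_{g_n}\sup_{\mathcal F_{p,\alpha}}\big(\mathbb E\{L(g_n)\}-L^*\big)\ge c\,n^{-\beta}.$$

*(b) If $p\ge1-1/d$, then on $\mathcal F_{p,\alpha}$, for $1\le k\le n$,*
$$\mathbb E\{L(g_{n,k})\}-L^*\le c\,k^{-\frac{1+\alpha}2}+c\,(k/n)^{\frac{1+\alpha}{d+\alpha\theta}},$$
*and $k=\lceil n^{2/(d+2+\alpha\theta)}\rceil$ gives the order $n^{-\beta}$.*

*(c) For every $p>0$ and $n\ge3$, on $\mathcal F_{p,\alpha}$,*
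$$\mathbb E\{L(\operatorname{sign}\widetilde D_n)\}-L^*\le c(\log n)^{c'}n^{-\beta}.$$

Thus the minimax rate is exactly $n^{-\beta}$ for $p\ge1-1/d$. For smaller $p$ we determine it only up to a logarithmic factor.

Both $\|x\|$ and $f(x)$ are needed in the definition of $V$.

**Proposition 7** *Let $0<\alpha<d$ and $a_n\to0$. There is a density $f$ with compact support in $\Omega$ with the following property. For every sequence of rules there is a $D$, satisfying the gradient condition and the weak margin condition, such that almost surely $L(g_n)-L^*\ge a_n$ for all large $n$. If $\Omega=\mathbb R^d$, then $f$ can be taken bounded instead of compactly supported.*

## 3. Rate of Convergence of the $L_2$ Error under the Gradient Condition

For a regression estimate $D_n$ write
$$R(D_n)=\mathbb E\int(D_n-D)^2d\mu .$$
Under the modified Lipschitz condition, Theorem 6 in Döring, Györfi and Walk (2018) gives $R(D_{n,k})=O(1/k+(k/n)^{2/d})$. This leads to the optimal order $n^{-2/(d+2)}$ of Stone (1982). Unlike the classification bound, this bound survives under the gradient condition, provided that enough logarithmic moments exist.

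**Theorem 8** *Let $p>0$ and let $K$ be sufficiently large.*

*(a) For all $1\le k\le n$,*
$$\sup_{\mathcal F_p}R(D_{n,k})\asymp\frac1k+\left(\frac kn\right)^{\min\{2/d,\,1/\theta\}}.$$

*(b) With $\gamma=\min\{2/(d+2),1/\theta\}$, for all large $n$,*
$$\inf_{D_n}\sup_{\mathcal F_p}R(D_n)\ge c\,n^{-\gamma}\qquad\text{and}\qquad\sup_{\mathcal F_p}R(\widetilde D_n)\le c(\log n)^{c'}n^{-\gamma}.$$

So the $k$-NN estimate with the best deterministic $k$ has the order $n^{-2/(d+2)}$ on $\mathcal F_p$ if and only if $p\ge2-2/d$. Some estimate has this order up to a logarithmic factor if and only if $p\ge2(d-1)/(d+2)$. In the entropy case $p=1$, the first statement holds only for $d=2$, and the second exactly for $d\le4$.

## 4. Proofs

All lower bounds come from one construction, which we describe first.

**Cells.** Choose an integer $b$ with $\alpha':=d(1-1/b)>\alpha$; for Theorem 8 take $\alpha=1$ here. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi=\chi^b$, so that $(\psi')^d\le c\,\psi^{\alpha'}$.

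For $0<\epsilon\le1$ and $\ell\ge1$, a *cell* is a ball $S_{a,r}$ carrying the smooth function
$$\phi(x)=\epsilon\,\psi(u(x)),\qquad u(x)=\frac1\ell\log\frac r{\|x-a\|},\qquad \phi(a)=\epsilon,$$
and the measure with density $C^{-d}\|\nabla\phi\|^d$.

We have $\|\nabla\phi(x)\|=\epsilon\psi'(u)/(\ell\|x-a\|)$. By polar coordinates, the image of the cell measure under $u$ has the density
$$d\,\lambda(S_{0,1})\,C^{-d}\epsilon^d\ell^{1-d}\psi'(u)^d,\qquad 0<u<1.$$
Consequently there are constants $\kappa,\kappa_1>0$ such that the cell has mass
$$m=\kappa\,\epsilon^d\ell^{1-d}, \tag{5}$$
and the integral of $\phi$ with respect to the cell measure is $\kappa_1m\epsilon$. Neither quantity depends on $r$.

**Blocks.** Let $m\le\bar w\le1/2$. A *block of type $(\epsilon,\ell,\bar w)$* in a cube of side $h$ consists of $N=\lfloor\bar w/m\rfloor$ disjoint cells of radius $h/(5N^{1/d})$ inside the cube. They fit, as one sees by dividing the cube into $\lceil N^{1/d}\rceil^d$ equal subcubes. The mass $w=Nm$ of the block lies in $[\bar w/2,\bar w]$.

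Since $(\psi')^d\le c\psi^{\alpha'}$, the part of the block where $0<\phi\le t$ has mass at most
$$c\,w\min\{1,(t/\epsilon)^{\alpha'}\}. \tag{6}$$
Since $\nabla\phi$ vanishes for $\|x-a\|<re^{-\ell}$, (5) gives
$$\|\nabla\phi\|\le c\,\frac{\epsilon e^\ell N^{1/d}}{\ell h}\le c\,\frac{e^\ell w^{1/d}}h. \tag{7}$$

**Distributions.** Fix disjoint closed cubes $Q_0,Q\subset\Omega$ and a continuous density $f_0$ supported in $Q_0$. Take finitely or countably many blocks in disjoint open cubes $Q_j\subset\Omega\setminus Q_0$. Denote their parameters by $\epsilon_j,\ell_j,m_j,N_j,w_j$ and their cell functions by $\phi_{j,i}$, and suppose that $\sum_jw_j\le1/2$. For signs $\sigma=(\sigma_{j,i})$ put
$$f=\Big(1-\sum_jw_j\Big)f_0+C^{-d}\sum_{j,i}\|\nabla\phi_{j,i}\|^d,\qquad D_\sigma=\sum_{j,i}\sigma_{j,i}\phi_{j,i}.$$
The series for $D_\sigma$ converges boundedly, and the series of gradients converges in $L_d(\lambda)$. Hence every pair $(f,D_\sigma)$ satisfies the gradient condition. Define
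$$n_j=\frac1{16m_j\epsilon_j^2},\qquad\Delta_j(g)=\int_{Q_j}\mathbb I_{\{g\ne\operatorname{sign}D_\sigma\}}|D_\sigma|\,d\mu .$$

**Lemma 9** *Let the signs be independent and uniform, and, given $\sigma$, let the data be drawn from $(f,D_\sigma)$. Then for every rule $g_n$ with $n\le n_j$,*
$$\mathbb P\{\Delta_j(g_n)\le\kappa_1w_j\epsilon_j/4\}\le e^{-N_j/32}.$$

**Proof of Lemma 9.** Put $v=\kappa_1m_j\epsilon_j$ and $v_i=\int g_n\phi_{j,i}\,d\mu$. Then $|v_i|\le v$ and
$$\Delta_j(g_n)=\frac12\sum_{i=1}^{N_j}(v-\sigma_{j,i}v_i).$$
So the event in the lemma is $A=\{\sum_i\sigma_{j,i}v_i\ge N_jv/2\}$.

Let $\mathbb P_0$ be the joint law of the signs and the data when the regression function is replaced by $0$ on $Q_j$. Under $\mathbb P_0$ the signs of block $j$ are independent of the data. Hoeffding's inequality therefore gives $\mathbb P_0(A)\le e^{-N_j/8}$.

The likelihood ratio is
$$\Lambda=\frac{d\mathbb P}{d\mathbb P_0}=\prod_{l=1}^n\big(1+Y_lD_\sigma(X_l)\mathbb I_{\{X_l\in Q_j\}}\big),$$
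and
$$\mathbb E_0\{\Lambda^2\}\le(1+w_j\epsilon_j^2)^n\le e^{nN_jm_j\epsilon_j^2}\le e^{N_j/16}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(A)\le(e^{N_j/16}e^{-N_j/8})^{1/2}=e^{-N_j/32}$. ■

We use the lemma in two ways. First, (1) gives $L(g_n)-L^*\ge\Delta_j(g_n)$, and for any estimate $D_n$,
$$\Delta_j(\operatorname{sign}D_n)\le\int_{Q_j}|D_n-D_\sigma|\,d\mu\le\Big(w_j\int(D_n-D_\sigma)^2d\mu\Big)^{1/2}.$$
Thus a single block with $16nm\epsilon^2\le1$ yields
$$\max_\sigma\big(\mathbb E\{L(g_n)\}-L^*\big)\ge c\,w\epsilon,\qquad\max_\sigma R(D_n)\ge c\,w\epsilon^2. \tag{8}$$

Second, suppose that there are infinitely many blocks and that $\sum_jn_je^{-N_j/32}<\infty$. By the Borel–Cantelli lemma and Fubini's theorem, for every sequence of rules there is a fixed $\sigma$ such that almost surely
$$L(g_n)-L^*\ge\kappa_1w_j\epsilon_j/4\qquad\text{for all large }j\text{ and all }n\le n_j. \tag{9}$$

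**Proof of Theorem 1.** Let $\tau>0$ be a small constant. For $j\ge j_0$ take a block of type $(\epsilon_j,\ell_j,\tau\epsilon_j^\alpha)$ in a cube $Q_j$ of side $j^{-2}$, where
$$\epsilon_j=2^{-j},\qquad\ell_j=\frac\alpha{2d}\log\frac1{\epsilon_j}.$$
If $j_0$ is large, then $\ell_j\ge1$, the cubes fit disjointly into $Q$, and $\sum_jw_j\le1/2$. Moreover $m_j\le\tau\epsilon_j^\alpha$ and $N_j\ge c\,2^{j(d-\alpha)}$, because $\alpha<d$.

By (7), the gradients in block $j$ are at most $cj^2\epsilon_j^{\alpha/(2d)}$, which tends to zero. The cells are disjoint, so the series for $f$, $D_\sigma$ and $\nabla D_\sigma$ converge uniformly. Hence $f$ is continuous and $D_\sigma$ is continuously differentiable.

By (6) and $\alpha'>\alpha$,
$$\mathbb P\{0<|D_\sigma(X)|\le t\}\le c\tau\sum_{\epsilon_j\le t}\epsilon_j^\alpha+c\tau t^{\alpha'}\sum_{\epsilon_j>t}\epsilon_j^{\alpha-\alpha'}\le c\tau t^\alpha,$$
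where $c$ does not depend on $\tau$ or $j_0$. So the weak margin condition holds for small $\tau$.

By (5), $n_j\asymp2^{j(d+2)}j^{d-1}$. Therefore $\sum_jn_je^{-N_j/32}<\infty$, and (9) applies. For $n_{j-1}<n\le n_j$ we have $j\asymp\log n$ and $\epsilon_j^{d+2}\asymp(\log n)^{d-1}/n$. Thus $w_j\epsilon_j\asymp\epsilon_j^{1+\alpha}\asymp r_n$. ■

**Proof of Lemma 3.** By Lemma 4, whose proof does not use the present lemma, $H$ is finite $\mu$-almost everywhere. We consider only points where it is finite. For a Borel set $A$ put
$$J(y,A)=\int_A\|y-v\|^{1-d}f(v)^{1/d}\,dv .$$
If $A\subset S_{y,r}$ and $\delta>0$, then Hölder's inequality gives
$$J(y,A\setminus S_{y,\delta})\le\mu(A)^{1/d}\Big(\int_{\delta<\|v\|\le r}\|v\|^{-d}dv\Big)^{1-1/d}=c\,\mu(A)^{1/d}\Big(\log^+\frac r\delta\Big)^{1-1/d}. \tag{10}$$
Applying this to dyadic annuli, we obtain
$$J(y,S_{y,\delta})\le c\sum_{i\ge0}\mu(S_{y,2^{-i}\delta})^{1/d}\le c\,\delta\,\overline M(y)^{1/d}.$$

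Now let $S=S_{x,r}$ satisfy $\mu(S)<1/2$, and let $y\in S$. Then $\mu(S)\ge\underline M(x)r^d>0$ and $S\subset S_{y,2r}$. Choose $\delta=(\mu(S)/\overline M(y))^{1/d}$, so that $(2r/\delta)^d\le2^d\,\overline M(y)/\underline M(x)$. The last two displays yield
$$J(y,S)\le c\,\mu(S)^{1/d}(G(x)+G(y)). \tag{11}$$

We use Lemma 7.16 in Gilbarg and Trudinger (2001). It states that, if $W$ is a bounded open convex set and $D\in W^{1,1}(W)$ has Lebesgue average $D_W$, then for almost all $y\in W$,
$$|D(y)-D_W|\le\frac{(\operatorname{diam}W)^d}{d\,\lambda(W)}\int_W\|y-v\|^{1-d}\|\nabla D(v)\|\,dv .$$

Let $W$ be the intersection of $\Omega$ with an open ball of center $a\in\Omega$ and radius $r$. Then $(\operatorname{diam}W)^d/\lambda(W)\le c$. This is clear for $\Omega=\mathbb R^d$. For bounded $\Omega$ it follows because $W$ contains the set $a+\min\{1,r/\operatorname{diam}\Omega\}(\Omega-a)$.

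Discard the exceptional null sets of all such balls with rational center and radius. For two remaining points $x\ne z$ of $\Omega$, apply the inequality at $y=x$ and $y=z$ to rational balls that contain $S=S_{x,\|x-z\|}$ and converge to it. By (3) and dominated convergence,
$$|D(x)-D(z)|\le c\,(J(x,S)+J(z,S)). \tag{12}$$
If $\mu(S)<1/2$, the lemma follows from (11) and (12). Otherwise it follows from $|D|\le1$ and $G\ge1$. ■

**Proof of Lemma 4.** Put $T=e^t$. The Hardy–Littlewood maximal inequality gives $\lambda\{\overline M>T^2\}\le c/T^2$. Hence
$$\mu\{\overline M>T^2\}\le\mu\{f>T\}+T\lambda\{\overline M>T^2\}\le\mathbb P\{V(X)>T\}+c/T.$$

Next we show that
$$\mu\{\underline M<T^{-d-1}\}\le2\,\mathbb P\{\|X\|>T\}+c/T.$$
We may assume $\mu(S_{0,T})>1/2$, since otherwise the right side exceeds one. Each point of $A=S_{0,T}\cap\{\underline M<T^{-d-1}\}$ is the center of a ball $S_{x,r}$ with
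$$\mu(S_{x,r})<\min\{1/2,\ T^{-d-1}r^d\}.$$
Such a ball cannot contain $S_{0,T}$. So $r<2T$, and the ball lies in $S_{0,3T}$. By the Besicovitch covering theorem, countably many of these balls cover $A$ with overlap bounded in terms of $d$. Their radii satisfy $\sum_ir_i^d\le cT^d$, whence $\mu(A)\le c/T$.

Outside the two sets just estimated, $H\le1+2t+(d+1)t$. ■

Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Under the moment condition, Lemma 4 shows that $H(X)$ has an exponential tail, so $\|H(X)\|_q\le cq$ for all $q\ge1$. Therefore
$$\|G(X)\|_q\le c\,q^{1-1/d},\qquad q\ge1. \tag{13}$$
Under the logarithmic moment condition, Lemma 4 gives
$$\mathbb E\{G(X)^{d/\theta}\}=\mathbb E\{H(X)^p\}\le c. \tag{14}$$

**Proof of Theorem 2.** We use three standard facts. By Stone's lemma (Lemma 6.3 in Györfi et al. 2002), there is a constant $\gamma_d\ge1$ such that for every measurable $\varphi\ge0$,
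$$\mathbb E\Big\{\frac1k\sum_{i=1}^k\varphi(X_{(n,i)}(X))\Big\}\le\gamma_d\,\mathbb E\{\varphi(X)\}. \tag{15}$$
The mass $U_k=\mu(S_{X,\|X-X_{(n,k)}(X)\|})$ is distributed as the $k$-th smallest of $n$ independent uniform variables. By Chernoff's inequality,
$$\mathbb P\{U_k>u\}\le e^{-nu/8},\qquad u\ge2k/n. \tag{16}$$
Finally, for any random variable $B\ge0$, any $\epsilon>0$ and any $q\ge1$, the weak margin condition gives
$$\mathbb E\{|D(X)|\mathbb I_{\{|D(X)|\le B\}}\}\le c^*\epsilon^{1+\alpha}+\mathbb E\{B\,\mathbb I_{\{B>\epsilon\}}\}\le c^*\epsilon^{1+\alpha}+\epsilon^{1-q}\,\mathbb E\{B^q\} \tag{17}$$
(compare Lemma 5.2 in Audibert and Tsybakov 2007).

Put $\overline D_{n,k}(x)=\frac1k\sum_{i\le k}D(X_{(n,i)}(x))$ and $Z_k=\min\{2,c_1(2k/n)^{1/d}G\}$. By Lemma 3 and (16), outside an event of probability at most $e^{-k/4}$,
$$|\overline D_{n,k}(X)-D(X)|\le B_k:=Z_k(X)+\frac1k\sum_{i=1}^kZ_k(X_{(n,i)}(X)). \tag{18}$$
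Jensen's inequality and (15) show that
$$\|B_k\|_q\le(1+\gamma_d)\|Z_k(X)\|_q,\qquad q\ge1. \tag{19}$$

If $g_{n,k}(X)\ne\operatorname{sign}D(X)$, then $|D_{n,k}(X)-\overline D_{n,k}(X)|$ or $|\overline D_{n,k}(X)-D(X)|$ is at least $|D(X)|/2$. Given the features, the labels are independent. By Hoeffding's inequality, the first case contributes to the expectation of (1) at most
$$2\,\mathbb E\{|D(X)|e^{-kD(X)^2/8}\}\le2c^*\sum_{j\ge1}\Big(\frac j{\sqrt k}\Big)^{1+\alpha}e^{-(j-1)^2/8}\le c\,k^{-\frac{1+\alpha}2}.$$
For the second case use (18), (19), and (17) with $B=2B_k$. Altogether,
$$\mathbb E\{L(g_{n,k})\}-L^*\le c\,k^{-\frac{1+\alpha}2}+c^*\epsilon^{1+\alpha}+\epsilon\left(\frac{c_2(k/n)^{1/d}\|G(X)\|_q}\epsilon\right)^q, \tag{20}$$
where the constants do not depend on $q$ or $\epsilon$.

Take $q=1+\alpha\log n$ and $\epsilon=e\,c_2(k/n)^{1/d}\|G(X)\|_q$. Since $\epsilon\ge c/n$, the last term is at most $\epsilon n^{-\alpha}\le c\,\epsilon^{1+\alpha}$. By (13), $\epsilon^d\le ck(\log n)^{d-1}/n$. ■

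**Proof of Proposition 5.** (a) Let $\omega_r$ be a standard mollifier supported in $S_{0,r}$. Since $\int\nabla\omega_r\,d\lambda=0$,
$$\|\nabla(D*\omega_r)(x)\|\le\frac cr\sup_{z\in S_{x,r}}|D(z)-D(x)|.$$
Under the modified Lipschitz condition, the right side is at most $cf_r(x)^{1/d}$, where $f_r(x)=\mu(S_{x,r})/\lambda(S_{x,r})$. As $r\to0$ we have $f_r\to f$ in $L_1(\lambda)$, and so $f_r^{1/d}\to f^{1/d}$ in $L_d(\lambda)$. Under the local Lipschitz condition, the right side is at most $cf(x)^{1/d}$ almost everywhere on $\Omega$.

In both cases every smooth vector field $\xi$ with compact support in $\Omega$ satisfies
$$\Big|\int D\operatorname{div}\xi\,d\lambda\Big|\le c\int\|\xi\|f^{1/d}d\lambda .$$
By duality this is the gradient condition.

(b) For any $z,z'$ and almost all $x$,
$$|D(z)-D(z')|\le\overline Cf(x)^{1/d}(\|x-z\|+\|x-z'\|).$$
If $D(z)\ne D(z')$, then $f$ is bounded below almost everywhere by a positive multiple of $(1+\|x\|)^{-d}$. This function is not integrable.

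(c) The functions $u_l=l^{-1}\log_2\max\{1,2^lD\}$ converge boundedly to $\mathbb I_{\{D>0\}}$ as $l\to\infty$. By the chain rule, (3) and the margin condition,
$$\int_\Omega\|\nabla u_l\|^dd\lambda\le c\,l^{-d}\sum_{j=1}^l2^{jd}\,\mathbb P\{2^{-j}<D(X)\le2^{1-j}\}\le c\,l^{1-d}\to0.$$
So $\mathbb I_{\{D>0\}}$ has weak gradient zero on the connected set $\Omega$. ■

**Proof of Theorem 6.** (a) Place a single block of type $(\epsilon,\ell,\tau\ell^{-p})$ in the fixed cube $Q$, with $\tau\le1/2$. By (7), $\log V\le c\ell$ on $Q$. Hence
$$\mathbb E\{(\log V(X))^p\}\le c(1+w\ell^p)\le c,$$
and all pairs $(f,D_\sigma)$ belong to $\mathcal F_p$ when $K$ is large.

We use three families of such blocks. By (5), each can be parametrized by the cell mass $m$.

- (I) $\ell=\epsilon^{-\alpha/p}$. Then $m\asymp\epsilon^{d+\alpha\theta}$ and $w\asymp\epsilon^\alpha$.
- (II) $\epsilon=1/2$, used only when $\theta>1$. Then $m\asymp\ell^{1-d}$ and $w\asymp m^{1/\theta}$.
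- (III) $\ell=1$. Then $m\asymp\epsilon^d$ and $w\asymp1$.

In each family, $\epsilon\le1/2$, $\ell\ge1$ and $m\le\tau\ell^{-p}$ hold once $m$ is below a positive constant. In (I) and (II), the bound (6) is at most $cw(t/\epsilon)^\alpha\le c\tau t^\alpha$. So the weak margin condition holds for small $\tau$.

Choose $m$ such that $16nm\epsilon^2=1$, and apply (8). Family (I) gives the lower bound $cn^{-(1+\alpha)/(d+2+\alpha\theta)}$, and family (II) gives $cn^{-1/\theta}$. The second bound is needed only for $\theta>d+2$.

(b) Here $q=d/\theta\ge1$. Use (14) in (20) with $\epsilon=(k/n)^{1/(d+\alpha\theta)}$. The last term of (20) is then at most $c\epsilon^{1+\alpha}$.

(c) Write $a\lesssim b$ for $a\le c(\log n)^{c'}b$. Put $q=d/\theta$, $\eta=\hat k(X)^{-1/2}$ and $U(x)=\mu(S_{x,\rho(x)})$. The variable $U(X)$ is independent of $X$, and it is distributed as the minimum of $n$ independent uniform variables. In particular,
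$$\mathbb P\{U(X)\le u\}\le nu,\qquad\mathbb P\{U(X)>u\}\le e^{-nu}.$$

*The tail of $\eta$.* Since $U\le\overline M\rho^d$, we have $\widehat H\le H+\log V+\log(1/U)$. Together with (14), this gives $\mathbb E\{\widehat H(X)^p\}\lesssim1$. Apply Markov's inequality and (15), conditionally on the second half of the sample. This yields
$$\mathbb P\{k\text{ is not admissible at }X\}\le(1+2\gamma_d)\,\mathbb P\{\widehat H(X)>t_k\}\lesssim\big(k^{(d+2)/2}/n\big)^{1/\theta}.$$
For $0<t<1$, let $k$ be the power of two in $[t^{-2},2t^{-2})$. If $k\le n$, then $\eta>t$ implies that $k$ is not admissible. If $k>n$, then $nt^{d+2}<2$. In either case
$$\mathbb P\{\eta>t\}\lesssim(nt^{d+2})^{-1/\theta}.$$
Sum over the values $t=2^j\epsilon<1$, $j\ge0$, and note that a power of $t$ is largest at an endpoint of $[\epsilon,1]$. For $r\in\{1,2\}$ and $1/n\le\epsilon<1$ we get
$$\mathbb E\{\eta^r\mathbb I_{\{\eta>\epsilon\}}\}\lesssim\epsilon^r(n\epsilon^{d+2})^{-1/\theta}+n^{-1/\theta}. \tag{21}$$

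*The error at $X$.* In (12), split each $J(y,S)$, $y\in\{x,z\}$, at the radius $\rho(y)$. If $U(y)<1/2$, then the inner part is at most $cU(y)^{1/d}G(y)$ by (11). For the outer part use (10) and
$$\log^+(2\|x-z\|/\rho(y))\le\widehat H(x)+\widehat H(z).$$
Put $Z=\min\{2,c_3U^{1/d}G\}$, with $c_3$ large enough that, in particular, $Z=2$ whenever $U\ge1/2$. Since $|D|\le1$, we obtain
$$|D(x)-D(z)|\le Z(x)+Z(z)+c\,\mu(S_{x,\|x-z\|})^{1/d}\big(\widehat H(x)+\widehat H(z)\big)^{1-1/d}. \tag{22}$$

By (16), with probability at least $1-c\log n/n$, we have $U_k\le8k\log n/n$ for all powers of two $k\le n$. The definition of $t_k$ gives $(k/n)^{1/d}t_k^{1-1/d}=k^{-1/2}$. So, on this event, the last term in (22) is at most $c\eta\log n$ when $x=X$ and $z$ is a retained neighbor.

If an admissible $k$ exists, at least $\hat k(X)/2$ neighbors are retained, and they are selected without using the labels. By Hoeffding's inequality, their average label is within $2\eta\sqrt{\log n}$ of its conditional mean with probability at least $1-2/n$. Thus, outside an event of probability at most $c\log n/n$,
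$$|\widetilde D_n(X)-D(X)|\le c_4\eta\log n+T,\qquad T=Z(X)+\sum_k\frac2k\sum_{i=1}^kZ(X_{(n,i)}(X)), \tag{23}$$
where $k$ runs over the powers of two up to $n$. With $c_4\ge1$, this also holds when no $k$ is admissible, because then $\eta=1$.

For fixed $r\ge1$ put $r'=\min\{r,q\}$. Minkowski's and Jensen's inequalities, (15), the bound $Z\le2$ and (14) give
$$\mathbb E\{T^r\}\lesssim\mathbb E\{Z(X)^r\}\le c\,\mathbb E\{U(X)^{r'/d}\}\,\mathbb E\{G(X)^{r'}\}\le c\,n^{-r'/d}. \tag{24}$$

*The error probability.* Take $\epsilon=n^{-1/(d+2+\alpha\theta)}$, so that $(n\epsilon^{d+2})^{-1/\theta}=\epsilon^\alpha$. When (23) holds, a decision different from the Bayes decision implies $|D(X)|\le2c_4\eta\log n$ or $|D(X)|\le2T$.

For the first event, use the first inequality in (17) at the level $2c_4\epsilon\log n$, and then (21). Its contribution is $\lesssim\epsilon^{1+\alpha}+n^{-1/\theta}$.

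For the second event, use (24). If $q<1$, its contribution is at most $2\,\mathbb E\{T\}\lesssim n^{-1/\theta}$. If $q\ge1$, then by (17) its contribution is
$$\lesssim\epsilon^{1+\alpha}+\epsilon(n\epsilon^d)^{-1/\theta}\le2\epsilon^{1+\alpha}.$$
The exceptional event in (23) is negligible because $\beta<1$. ■

**Proof of Proposition 7.** For $j\ge j_0$ take blocks of type $(1,\ell_j,\tau2^{-j})$. By (6), the weak margin condition holds for small $\tau$.

By (5), $n_j=\ell_j^{d-1}/(16\kappa)$. Let $\ell_j$ increase so fast that $n_j\ge4^j/\tau^2$ and that $a_n\le4^{-j}$ for all $n>n_j$. Then
$$N_j=\lfloor16\tau2^{-j}n_j\rfloor\ge\sqrt{n_j},$$
so (9) applies. For large $j$ and $n_{j-1}<n\le n_j$, it gives
$$L(g_n)-L^*\ge c\,2^{-j}\ge4^{1-j}\ge a_n.$$

This argument does not depend on the sizes of the cubes $Q_j$. Cubes of side $j^{-2}$ inside $Q$ give a compactly supported density. If $\Omega=\mathbb R^d$, cubes of side $e^{\ell_j}$ give a bounded density by (7). ■

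**Proof of Theorem 8.** (a) Given the features, $D_{n,k}(X)$ has mean $\overline D_{n,k}(X)$ and variance at most $1/k$. Put $r=\min\{2,d/\theta\}$. By (18), (19), the bound $Z_k\le2$ and (14),
$$R(D_{n,k})\le\frac1k+4e^{-k/4}+c\,\mathbb E\{Z_k(X)^r\}\le\frac ck+c\,(k/n)^{r/d}.$$

For the lower bound, use families (II) and (III) from the proof of Theorem 6, with $m=c_5k/n$ for a sufficiently small constant $c_5\le1/2$. Since $|D_\sigma|\le1/2$, the conditional variance gives $R(D_{n,k})\ge3/(4k)$ for every $\sigma$.

Now let the signs $\sigma_i$ be independent and uniform. They are independent of the features, so for every $x$,
$$\mathbb E\{\sigma_iD_{n,k}(x)\}=\frac1k\sum_{l=1}^k\mathbb E\{\phi_i(X_{(n,l)}(x))\}\le\frac nk\,\kappa_1m\epsilon\le\frac{\kappa_1\epsilon}2 .$$
On cell $i$ we have $\sigma_iD_\sigma=\phi_i$, whose integral is $\kappa_1m\epsilon$. Integrating $\sigma_i(D_\sigma-D_{n,k})$ over cell $i$ and summing over $i$, we get
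$$\mathbb E\int_Q|D_{n,k}-D_\sigma|\,d\mu\ge\kappa_1w\epsilon/2 .$$
By the Cauchy–Schwarz inequality, $\max_\sigma R(D_{n,k})\ge cw\epsilon^2$. This is of order $(k/n)^{2/d}$ in family (III), and of order $(k/n)^{1/\theta}$ in family (II). Family (II) is needed only when $1/\theta<2/d$, and then $\theta>1$.

(b) The lower bound follows from (8) with $16nm\epsilon^2=1$. Family (III) gives $cn^{-2/(d+2)}$, and, when $\theta>1$, family (II) gives $cn^{-1/\theta}$.

For the upper bound, square (23) and use (21) and (24) with $r=2$ and $\epsilon=n^{-1/(d+2)}$. This gives
$$R(\widetilde D_n)\lesssim n^{-2/(d+2)}+n^{-1/\theta}+n^{-\min\{2/d,\,1/\theta\}}+n^{-1}\le4n^{-\gamma}.$$
■
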